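\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\SU}{\mathbb{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hR}{\hat{\mathcal{R}}_n}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
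\newcommand{\bz}{\bm{z}}
\newcommand{\ze}{\bm{\zeta}}
\newcommand{\vp}{\bm{\varphi}}
\newcommand{\eps}{\bm{\varepsilon}}
\newcommand{\Ka}{K^{(a)}}
\newcommand{\Kb}{K^{(b)}}
\newcommand{\lb}{\lambda^{(b)}}
\newcommand{\Gap}{\mathrm{Gap}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}

\title{A Sharp Comparison of Two-layer Neural Network and\\ Random Feature Models Under Gradient Descent Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far a two-layer ReLU network, with both layers trained by gradient descent dynamics, can be from the random feature model with the same initialization. Let $m$ be the width, $\beta$ the initial size of the output weights, and $\lambda$ the smallest eigenvalue of the normalized kernel matrix of the $n$ inputs. For $\beta\le\sqrt\lambda$, arbitrary labels are fitted exponentially fast once $m$ exceeds $\lambda^{-1}$ by a logarithmic factor. At all times and all test points, the two models then differ by at most a multiple of
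\[
m^{-2}\lambda^{-5/2}+\beta^2\lambda^{-7/6}+\sqrt m\,\beta^3\lambda^{-2/3}.
\]
A training set of three points attains this bound up to a constant, simultaneously for all admissible $m$ and $\beta$. In particular, for $\beta\le m^{-1/2}$ the two models agree on all training sets exactly when $m\gg\lambda^{-5/4}$. The earlier theorem of E, Ma and Wu requires width $n^2\lambda^{-4}$ and gives the error $\lambda^{-1}(m^{-1/2}+\beta+\sqrt m\beta^3)$.
\end{abstract}

\section{Introduction}
A wide neural network can fit its training data while its hidden weights barely move. This explains why optimization succeeds. It also reduces generalization to a question about a linear model, provided that the two models agree away from the training set as well as on it. It is therefore important to know how wide the network must be for this agreement, and how accurate the agreement is.

E, Ma and Wu \cite{EMW} studied these questions for two-layer ReLU networks with unit hidden weights and output weights $\pm\beta$ at initialization. Under the condition $m\gtrsim n^2\lambda^{-4}\delta^{-1}\ln(n^2/\delta)$, where $\delta$ controls the failure probability, they obtained two results. The gradient descent (GD) dynamics fits arbitrary labels exponentially fast \cite[Theorem 3.2]{EMW}. For $\beta\le1$, the network also stays within
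\begin{equation}\label{eq:old}
\lambda^{-1}\big(m^{-1/2}+\beta+\sqrt m\,\beta^3\big)
\end{equation}
of the random feature model, uniformly in time and in the test point \cite[Theorem 3.3]{EMW}. In this section we omit powers of $\ln(1/\delta)$.

In this paper we find the optimal form of this comparison. For $\beta\le\sqrt\lambda$ we reduce the width requirement to $\lambda^{-1}\ln(nd)$, where $d$ is the input dimension. Up to logarithms, this width is needed in the worst case even to represent the labels. We also replace \eqref{eq:old} by
\begin{equation}\label{eq:new}
\cE(\lambda)=\frac1{m^2\lambda^{5/2}}+\frac{\beta^2}{\lambda^{7/6}}+\frac{\sqrt m\,\beta^3}{\lambda^{2/3}},
\end{equation}
which is smaller term by term. The range $\beta\le\sqrt\lambda$ contains every case in which either \eqref{eq:old} or \eqref{eq:new} is below $1$.

In the second part of the paper we prove that \eqref{eq:new} is attained, with no logarithmic loss. This gives necessary and sufficient conditions for the two models to agree on all training sets:
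\[
m\gg\lambda^{-5/4},\qquad \beta\ll\lambda^{7/12},\qquad \beta\ll\lambda^{2/9}m^{-1/6}.
\]
Optimization and prediction thus have different thresholds. For $\lambda^{-1}\ln(nd)\ll m\ll\lambda^{-5/4}$, the Gram matrix of the features stays within constant factors of its initial value and the network converges. Its predictions can nevertheless differ from those of the random feature model by much more than the size of the labels.

\subsection{Related work}
Convergence for arbitrary labels was proved by Du et al.\ \cite{Du}. Write $\lb$ for the smallest eigenvalue of the normalized kernel matrix of the hidden layer. When only that layer is trained, the width was reduced to $(\lb)^{-4}$ in \cite{SY}, and to $(\lb)^{-2}$ for a paired initialization in \cite{MOSW}. Better bounds are known for well-spread or random inputs \cite{OS2,Raz}. The closest work to our convergence theorem is that of Nguyen \cite{Ng}, who trains all layers and tracks only the Gram matrix of the output layer. For two layers and LeCun's initialization, the width there is quadratic in the inverse eigenvalue. Theorem~\ref{thm:opt}(a) sharpens that argument using the path-length estimate of \cite{OS1} and the conservation law of \cite{DHL}.

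Closeness of a trained network to a linear model goes back to \cite{JGH}. Quantitative versions appear in \cite{Arora,COB,Lee,LYCL,MAT}. These concern the full tangent kernel and give upper bounds. Boix-Adser\`a and Littwin \cite{BL} proved matching bounds over a finite time horizon for abstract smooth models, a class that excludes ReLU networks. Luo et al.\ \cite{Luo} identified the scalings for which the hidden weights stay near their initial values as $m\to\infty$ with the data fixed. Ma, Wu and E \cite{MWE} observed numerically a transition to random-feature-like behavior as the width grows. We know of no earlier improvement of \eqref{eq:old} and no matching lower bound.

Our main tool is an inequality of Bernstein type. Such inequalities have been proved for spaces of ReLU$^k$ networks in \cite{LMX}. The version here is expressed through $\lambda$, holds for arbitrary inputs, and persists along the trajectory. Our use of the matrix Chernoff inequality follows \cite{OS2,SY}, and the counting of activation changes follows \cite{Du,OS2}.

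\section{Preliminaries}
We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|g\|_\infty$ for the supremum of $|g|$ on $\SU^{d-1}$. The uniform distribution on $\SU^{d-1}$ is $\pi_0$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants unless stated otherwise, and $C$ is a sufficiently large absolute constant. For $\delta\in(0,1)$ let $c(\delta)=\sqrt{\ln(e/\delta)}$.

\subsection{Problem setup}
The training set consists of inputs $\bx_1,\dots,\bx_n\in\SU^{d-1}$, with $d\ge2$, and labels $|y_i|\le1$. The network, its normalized residual and its empirical risk are
\[
f(\bx;\Theta)=\sum_{k=1}^m a_k\sigma(\bb_k^T\bx),\qquad
\be=\frac1{\sqrt n}\big(f(\bx_i;\Theta)-y_i\big)_{i\le n},\qquad \hR(\Theta)=\tfrac12\|\be\|^2 .
\]
Here $\sigma(t)=\max(t,0)$, $\Theta=(\ba,B)$, and $B$ has rows $\bb_k^T$. With each $\bv\in\RR^n$ we associate the $\|\bv\|$-Lipschitz function
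\[
g_{\bv}(\bb)=\frac1{\sqrt n}\sum_{i=1}^n v_i\,\sigma(\bb^T\bx_i).
\]

\paragraph{Gradient descent.}
Since $\sigma$ has a kink, we specify what a trajectory is. Let $\cS\subset\{0,1\}^n$ be the set of patterns $(\mathbf 1\{\bb^T\bx_i>0\})_{i\le n}$, $\bb\in\RR^d$. We allow any measurable $\bs_k(t)=(s_{ik}(t))_{i\le n}$ in the convex hull of $\cS$ such that $s_{ik}(t)=\sigma'(\bb_k(t)^T\bx_i)$ whenever $\bb_k(t)^T\bx_i\ne0$. Define linear maps on $\RR^n$ by
\[
(\Phi_t\bv)_k=g_{\bv}(\bb_k(t)),\quad
(J_t\bv)_k=\frac1{\sqrt n}\sum_i v_is_{ik}(t)\bx_i,\quad
\cJ_t\bv=\big(\Phi_t\bv,\ (a_k(t)(J_t\bv)_k)_{k\le m}\big).
\]
A GD trajectory is a locally Lipschitz curve with $\dot\Theta_t=-\cJ_t\be_t$ for almost every $t$. This covers the Filippov solutions of $\dot\Theta=-\nabla\hR(\Theta)$, which exist \cite{Fil}, and any solution with the convention $\sigma'(0)=0$. Our results hold for every trajectory.

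A Lipschitz function has derivative zero almost everywhere on its zero set. So the chain rule holds for almost every $t$, whatever value is given to $\sigma'(0)$, and
\begin{equation}\label{eq:basic}
\dot\be_t=-\cJ_t^T\cJ_t\be_t,\qquad g_{\bv}(\bb_k)=\bb_k^T(J_t\bv)_k,\qquad \|(J_t\bv)_k\|\le\|\bv\|.
\end{equation}
The risk is nonincreasing, so trajectories do not blow up. The second identity shows that $a_k^2-\|\bb_k\|^2$ is conserved.

\paragraph{Initialization.}
As in \cite{EMW}, the $\bb_k^0=\bb_k(0)$ are independent with law $\pi_0$, and $\ba_0=(a_k^0)_k=\beta\eps$. Here $\beta\ge0$ and $\eps$ is an independent vector of uniform signs.

\subsection{Assumption on the input data}
With $\bb\sim\pi_0$, the two kernel matrices are
\[
\Ka_{ij}=\tfrac1n\EE[\sigma(\bb^T\bx_i)\sigma(\bb^T\bx_j)],\qquad
\Kb_{ij}=\tfrac1n\EE[\sigma'(\bb^T\bx_i)\sigma'(\bb^T\bx_j)]\,\bx_i^T\bx_j .
\]
\begin{assumption}
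$\lambda:=\lambda_{\min}(\Ka)>0$.
\end{assumption}
We have $\bv^T\Ka\bv=\EE g_{\bv}^2\le\EE\|\nabla g_{\bv}\|^2=\bv^T\Kb\bv$. Hence $\lb:=\lambda_{\min}(\Kb)\ge\lambda$, and $\lambda$ is the quantity called $\lambda_n$ in \cite{EMW}. The diagonal entries give $2nd\lambda\le1$ and $\lb\le1/2$. We set
\[
N=m\lambda,\qquad \Lambda=d^{1/3}\lambda^{-2/3}.
\]

By the arc-cosine formulas \cite{CS}, $nd\Ka_{ij}=\kappa(\rho)$ and $n\Kb_{ij}=\rho\kappa'(\rho)$ at $\rho=\bx_i^T\bx_j$, where
\begin{equation}\label{eq:series}
\kappa(\rho)=\frac{\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho)}{2\pi}=\sum_{l\ge0}\mu_l\rho^l .
\end{equation}
Since $\kappa''(\rho)=(2\pi)^{-1}(1-\rho^2)^{-1/2}$, we have $\mu_l\asymp l^{-5/2}$ for even $l\ge2$ and $\mu_l=0$ for odd $l\ge3$. Also $\mu_0,\mu_1>0$.

\subsection{The random feature model}
The reference model is $\tilde f_t(\bx)=\tilde\ba_t^T\sigma(B_0\bx)$, where $\tilde\ba_t$ follows the GD dynamics from $\ba_0$ with $B$ frozen at $B_0$. Writing $f_t=f(\cdot;\Theta_t)$, we study
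\[
\Gap=\sup_{t\ge0}\|f_t-\tilde f_t\|_\infty .
\]

\section{Analysis of the over-parameterized case}\label{sec:upper}
Let $M=\Phi_0^T\Phi_0$ and $M_b=J_0^TJ_0$. Their expectations are $m\Ka$ and $m\Kb$.

\subsection{Properties of the initialization}
The three lemmas of this subsection are proved in the appendices.

\begin{lemma}\label{lem:init}
If $N\ge C\ln(nd/\delta)$, then with probability at least $1-\delta/3$,
\begin{equation}\label{eq:gram}
0.9\,m\Ka\preceq M\preceq2m\Ka,\qquad 0.9\,m\Kb\preceq M_b\preceq2m\Kb,\qquad \|B_0\|^2\le 2m/d,
\end{equation}
and $\|\be_0\|\lesssim1+c(\delta)\beta\sqrt{m/d}$ for all labels.
\end{lemma}

In particular $M\succeq0.9NI$ and $\tr M\le m/d$. The trivial comparison of the two Gram matrices is $M_b\preceq 2\lambda^{-1}M$. The next lemma replaces $\lambda^{-1}$ by $\Lambda$, even in Frobenius norm.

\begin{lemma}[Bernstein inequality]\label{lem:bern}
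Assume \eqref{eq:gram} and let $S=M^{-1/2}M_bM^{-1/2}$. Then $\|S\|_F\lesssim\Lambda$, so that $\|J_0\bv\|\lesssim\sqrt\Lambda\,\|\Phi_0\bv\|$ for all $\bv$. If $\Pi$ is a spectral projection of $M$ onto eigenvalues that are at least $\nu$, then $\|S\Pi\|_F\lesssim\Lambda(N/\nu)^{1/3}$.
\end{lemma}

The random initial function contributes
\[
\ze_t=e^{-Mt}\Phi_0^T\ba_0
\]
to the residual of the random feature model. This vector can be much larger than the labels, but it is spread over many directions. To exploit this, define the seminorm
\[
\chi(\bv)=\max_{\bs\ne\bs'\in\cS}\frac{\|\sum_i v_i(s_i-s_i')\bx_i\|}{\|\bs-\bs'\|_1^{1/2}} .
\]
Since $0\in\cS$, both $\Lip(g_{\bv})$ and $\|(J_t\bv)_k\|$ are at most $\chi(\bv)$. Let $h=\ln(e|\cS|)$. We always have $|\cS|\le2^n$, and Sauer's lemma gives $|\cS|\le(en/d)^d$ for $n\ge d$. Therefore
\begin{equation}\label{eq:h}
h\lesssim d\ln(en),\qquad h\lesssim d^{2/3}n^{1/3}\le(d/\lambda)^{1/3}\le\Lambda .
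\end{equation}

\begin{lemma}\label{lem:zeta}
Fix $B_0$ satisfying \eqref{eq:gram}. With probability at least $1-\delta/3$ over $\eps$,
\begin{align*}
\int_0^\infty\|g_{\ze_t}\|_\infty\,dt&\lesssim \frac{c(\delta)\beta}{\sqrt N},&
\int_0^\infty\chi(\ze_t)\,dt&\lesssim c(\delta)\beta\sqrt{\frac hN},\\
\int_0^\infty\|J_0\ze_t\|\,dt&\lesssim\frac{c(\delta)\beta}{\sqrt\lambda},&
\int_0^\infty\|M^{-1/2}M_b\ze_t\|\,dt&\lesssim c(\delta)\beta\Lambda .
\end{align*}
\end{lemma}

\subsection{Gradient descent near the initialization}
Let $t_0$ be the first time at which $\|\Theta_t-\Theta_0\|=\sqrt N/20$, with $t_0=\infty$ if there is none.

\begin{proposition}\label{prop:near}
Assume \eqref{eq:gram}. For $t<t_0$ and all $\bv$,
\begin{equation}\label{eq:coercive}
\tfrac12\|\Phi_0\bv\|\le\|\Phi_t\bv\|\le2\|\Phi_0\bv\|,\qquad
\|\cJ_t\bv\|^2\ge\tfrac34\max(1,\beta^2)N\|\bv\|^2 .
\end{equation}
Moreover, every solution of $\dot\bu_t=-\cJ_t^T\cJ_t\bu_t-\bq_t$ satisfies
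\begin{equation}\label{eq:length}
\int_0^{t_0}\|\cJ_t\bu_t\|\,dt\le\frac{2}{\max(1,\beta)\sqrt N}\Big(\|\bu_0\|+\int_0^{t_0}\|\bq_t\|\,dt\Big).
\end{equation}
\end{proposition}
\begin{proof}
The first claim follows from $\|\Phi_t-\Phi_0\|\le\|B_t-B_0\|_F\le\sqrt N/20$. Let $\hat\bb_k=\bb_k/\max(1,\|\bb_k\|)$ be the projection of $\bb_k$ on the unit ball, so that $\|\hat\bb_k-\bb_k^0\|\le\|\bb_k-\bb_k^0\|$. By \eqref{eq:basic}, both $|g_{\bv}(\bb_k)|$ and $\|(J_t\bv)_k\|$ are at least $|g_{\bv}(\hat\bb_k)|$. The conservation law gives $1+a_k^2\ge\max(1,\beta^2)$. Hence
\[
\|\cJ_t\bv\|^2\ge\max(1,\beta^2)\sum_kg_{\bv}(\hat\bb_k)^2\ge\max(1,\beta^2)\big(\sqrt{0.9}-\tfrac1{20}\big)^2N\|\bv\|^2,
\]
which proves \eqref{eq:coercive}. Where $\bu_t\ne0$,
\[
\frac d{dt}\|\bu_t\|\le-\frac{\|\cJ_t\bu_t\|^2}{\|\bu_t\|}+\|\bq_t\|\le-\tfrac12\max(1,\beta)\sqrt N\,\|\cJ_t\bu_t\|+\|\bq_t\|.
\]
The resulting inequality also holds almost everywhere on $\{\bu_t=0\}$. Integrating it gives \eqref{eq:length}.
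\end{proof}

Let $F_{ij}(t)$ count the neurons $k$ with both $s_{ik}(t)\ne s_{ik}(0)$ and $s_{jk}(t)\ne s_{jk}(0)$. Let $\theta_{ij}$ be the angle between $\bx_i$ and $\bx_j$.

\begin{lemma}\label{lem:flip}
Fix $r>0$. With probability at least $1-\delta/3$ over $B_0$, for all $i,j,t$,
\[
F_{ij}(t)\lesssim m\min\Big(r,\frac{r^2}{\sin\theta_{ij}}\Big)+\ln\frac{en}\delta+\frac{d\|B_t-B_0\|_F^2}{r^2}.
\]
\end{lemma}
\begin{proof}
The last term bounds the number of neurons that have moved by more than $r/\sqrt d$. Every other neuron counted by $F_{ij}(t)$ has $|\bx_i^T\bb_k^0|,|\bx_j^T\bb_k^0|\le r/\sqrt d$. A standard Gaussian vector $G$ has independent norm and direction, and $\|G\|\le\sqrt{2d}$ with probability at least $1/2$. So the probability of this condition is at most twice that of $|\bx_i^TG|,|\bx_j^TG|\le\sqrt2r$, which is $O(\min(r,r^2/\sin\theta_{ij}))$. Apply the Chernoff bound for each pair $(i,j)$ and take a union bound.
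\end{proof}

\subsection{Global convergence for arbitrary labels}
\begin{theorem}\label{thm:opt}
Let $\beta\ge0$ and $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all labels and all $t\ge0$.
\begin{enumerate}
\item[(a)] If $m\ge C\Big(\dfrac{\ln(nd/\delta)}{\lambda}+\dfrac{c^2(\delta)\min(1,\beta^2)}{d\lambda^2}\Big)$, then $\hR(\Theta_t)\le e^{-\frac32\max(1,\beta^2)m\lambda t}\,\hR(\Theta_0)$.
\item[(b)] If $m\ge Cc^2(\delta)n^{-1}\lambda^{-4}$, then $\hR(\Theta_t)\le e^{-m(\lambda+\beta^2\lb)t}\,\hR(\Theta_0)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Work on the event of Lemma~\ref{lem:init}, and apply \eqref{eq:length} with $\bu=\be$ and $\bq=0$. For an absolute constant $C_0$,
\begin{equation}\label{eq:P}
\int_0^{t_0}\|\dot\Theta_t\|\,dt\le P:=C_0\Big(\frac1{\sqrt N}+\frac{c(\delta)\min(1,\beta)}{\sqrt{d\lambda}}\Big).
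\end{equation}
The width condition gives $P<\sqrt N/20$, so $t_0=\infty$. The rate follows from \eqref{eq:coercive} and $\frac d{dt}\hR=-\|\cJ_t\be_t\|^2$.

(b) Since $2nd\lambda\le1$, the hypothesis implies that of (a), and $dP^2\lesssim c^2(\delta)/\lambda$. Testing $\Ka$ on the difference of two coordinate vectors gives $\|\bx_i-\bx_j\|\ge\sqrt{2nd\lambda}\ge n\lambda$ for $j\neq i$. So at most one input is at distance less than $n\lambda/2$ from $-\bx_i$, and $\sin\theta_{ij}\gtrsim n\lambda$ for all but two values of $j$.

The $(i,j)$ entry of $(J_t-J_0)^T(J_t-J_0)$ is at most $F_{ij}(t)/n$ in absolute value. Bound the norm by the largest row sum, and use Lemma~\ref{lem:flip} with $r^2=\eta n\lambda^2$, where $\eta<1$:
\[
\|J_t-J_0\|^2\lesssim\frac{mr}n+\frac{mr^2}{n\lambda}+\ln\frac{en}\delta+\frac{dP^2}{r^2}
\lesssim\sqrt\eta\,N+\ln\frac{en}\delta+\frac{c^2(\delta)}{\eta n\lambda^3}.
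\]
Choosing $\eta$ small and then $C$ large gives $\|J_t-J_0\|\le\sqrt N/10$. Therefore
\[
\|\cJ_t-\cJ_0\|\le2P+\beta\|J_t-J_0\|\le\tfrac{\sqrt2}{10}\sqrt{m(\lambda+\beta^2\lb)}.
\]
Since $\cJ_0^T\cJ_0=M+\beta^2M_b\succeq0.9\,m(\lambda+\beta^2\lb)I$, we get $\cJ_t^T\cJ_t\succeq\frac12m(\lambda+\beta^2\lb)I$, as required.
\end{proof}

\begin{remark}
Part (b) gives the conclusion of \cite[Theorem 3.2]{EMW} for every $\beta$, at a width smaller by a factor of order at least $n^3/\delta$. For $\beta\le\sqrt\lambda$ we have $\beta^2\lb\le\lambda/2$, so part (a) gives the same conclusion at width $C\lambda^{-1}\ln(nd/\delta)$.
\end{remark}

\begin{remark}
The latter width is optimal in $\lambda$ up to logarithms. In dimension $d\asymp\ln n$ there are $n$ unit vectors with $|\bx_i^T\bx_j|\le1/2$ for $i\ne j$. The matrix $((\bx_i^T\bx_j)^l)_{ij}$ then dominates $I/2$ for $l\ge\log_2(2n)$, so \eqref{eq:series} gives $\lambda\gtrsim n^{-1}\ln^{-5/2}n$. The outputs are locally Lipschitz in the $m(d+1)$ parameters. Fitting all labels therefore requires $m\ge n/(d+1)\gtrsim\lambda^{-1}\ln^{-7/2}(1/\lambda)$.
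\end{remark}

\subsection{Characterization of the whole GD trajectory}
The following is our main upper bound.

\begin{theorem}\label{thm:main}
Let $\beta\le\sqrt\lambda$, $\delta\in(0,1)$ and $m\ge C\lambda^{-1}\ln(nd/\delta)$. With probability at least $1-\delta$, simultaneously for all labels,
\[
\Gap\le C\,c(\delta)^C\left(\frac1{d^{1/2}m^2\lambda^{5/2}}+\frac{\beta^2}{d^{1/6}\lambda^{7/6}}+\frac{\sqrt m\,\beta^3}{d^{1/6}\lambda^{2/3}}\right)\le C\,c(\delta)^C\,\cE(\lambda).
\]
\end{theorem}

\begin{remark}
The ratios of the three terms of \eqref{eq:new} to those of \eqref{eq:old} are $N^{-3/2}$, $\beta\lambda^{-1/6}$ and $\lambda^{1/3}$, all less than one. For fixed data, the rate $m^{-1/2}$ of \cite{EMW} becomes $m^{-1}$ when $\beta=m^{-1/2}$, and $m^{-2}$ when $\beta\le1/m$.
\end{remark}

\subsubsection*{Proof of Theorem~\ref{thm:main}}
In this proof $\lesssim$ also hides a fixed power of $c(\delta)$, and integrals without limits are over time. We work on the events of Lemmas~\ref{lem:init}, \ref{lem:zeta} and~\ref{lem:flip}, the last with $r=(dP^2/m)^{1/3}$. They do not depend on the labels. By \eqref{eq:P}, $t_0=\infty$ and $P\lesssim N^{-1/2}+d^{-1/2}\lesssim1$. Put
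\begin{equation}\label{eq:scales}
Y=1+\beta\sqrt N,\quad W=\frac Y{\sqrt N},\quad U=\frac YN,\quad V=\beta\sqrt\Lambda,\quad R=\frac1{\sqrt{d\lambda}} .
\end{equation}
We will use $W\le2$, $W^2=YU$, $V\le n^{-1/6}$ and $\Lambda\ge\max(d,\lambda^{-1/2})$. It suffices to prove
\begin{equation}\label{eq:goal}
\Gap\lesssim RY(U+V)^2 .
\end{equation}
Indeed $YU^2\lesssim N^{-2}+\beta^3N^{-1/2}\le N^{-2}+V^2$, and $R(N^{-2}+YV^2)$ is the expression in the theorem.

\paragraph{Step 1: the Bernstein inequality persists.}
Let $F=\sup_t\max_iF_{ii}(t)$. Since $(m^2d)^{1/3}=\Lambda N^{2/3}$ and $\ln(en)\lesssim\Lambda$, Lemma~\ref{lem:flip} gives
\[
F\lesssim(m^2dP^2)^{1/3}+\ln(en)\lesssim\Lambda\big(N^{1/3}+N^{2/3}d^{-1/3}\big)\lesssim\Lambda N .
\]
As $\|J_t-J_0\|^2\le\|J_t-J_0\|_F^2\le F$, Lemma~\ref{lem:bern} yields
\begin{equation}\label{eq:robust}
\|J_t\bv\|\lesssim\sqrt\Lambda\,\|\Phi_0\bv\|\qquad\text{for all $t$ and $\bv$.}
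\end{equation}

The map $\bs\mapsto\|\bs-\bs_k(0)\|_1$ is affine on $[0,1]^n$. By Jensen's inequality, the bound defining $\chi$ therefore extends to the pair $\bs_k(t),\bs_k(0)$. Summing its square over $k$ gives
\begin{equation}\label{eq:chiflip}
\|(J_t-J_0)\bv\|\le\sqrt F\,\chi(\bv).
\end{equation}
From $h\lesssim(d/\lambda)^{1/3}$, $\beta^2\le\lambda$ and $d\lambda\le1$ we get
$\beta^2hF\lesssim\Lambda[(\beta^2N)^{1/3}+(\beta^2N)^{2/3}]\lesssim\Lambda Y^2$.
Lemma~\ref{lem:zeta} now gives
\begin{equation}\label{eq:zeta}
\int\chi(\ze_t)\lesssim\frac V{\sqrt N},\qquad
\sqrt F\int\chi(\ze_t)\lesssim\sqrt\Lambda\,W,\qquad
\Gamma:=\int\|J_t\ze_t\|\lesssim\frac\beta{\sqrt\lambda}+\sqrt\Lambda\,W .
\end{equation}
In particular $\Gamma\lesssim1+\sqrt\Lambda W$ and $\beta\Gamma\lesssim V(V+W)$.

\paragraph{Step 2: splitting the residual.}
Let $D=\int\|\dot B_t\|_F$. By \eqref{eq:coercive} and \eqref{eq:robust},
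\[
\|\dot B_t\|_F\le\beta\|J_t\be_t\|+P\|\be_t\|\lesssim(V+N^{-1/2})\|\dot\ba_t\| .
\]
This gives the preliminary bound $D\lesssim V+N^{-1/2}\lesssim1/\sqrt{\ln(en)}$.

Write $\be_t=\ze_t+\bu_t$. Then $\|\bu_0\|\le1$ and $\dot\bu_t=-\cJ_t^T\cJ_t\bu_t-\bq_t$, where
\[
\bq_t=\Phi_t^T(\Phi_t-\Phi_0)\ze_t+(\Phi_t-\Phi_0)^T\Phi_0\ze_t+J_t^T\big(a_k^2(J_t\ze_t)_k\big)_{k\le m}.
\]
The first term has norm $O(\sqrt{m/d}\,D\chi(\ze_t))$. By Lemma~\ref{lem:zeta} and \eqref{eq:h}, its integral is $O(\beta\lambda^{-1/2}D\sqrt{\ln(en)})=O(1)$. The second has norm at most $D\|\Phi_0\ze_t\|\le D\|J_0\ze_t\|$, with integral $O(1)$. The third has norm at most
\[
\sum_ka_k^2\|(J_t\ze_t)_k\|\le2\beta^2\sqrt m\,\|J_t\ze_t\|+2P^2\chi(\ze_t).
\]
Since $\beta^2\sqrt m\le\beta\sqrt N$, its integral is $O(\beta\sqrt N+VY+1)=O(Y)$. So $\int\|\bq_t\|\lesssim Y$. By \eqref{eq:length}, \eqref{eq:coercive} and \eqref{eq:robust},
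\begin{equation}\label{eq:u}
\int\|\Phi_t\bu_t\|\lesssim W,\qquad \int\|\bu_t\|\lesssim U,\qquad \int\|J_t\bu_t\|\lesssim\sqrt\Lambda\,W .
\end{equation}

\paragraph{Step 3: the motion of the neurons.}
Let $\rho_k=\int|g_{\bu_t}(\bb_k(t))|$. Minkowski's inequality gives $\sum_k\rho_k^2\lesssim W^2$. Since $\|\bb_k(t)\|\le1+P$, Lemma~\ref{lem:zeta} gives $|a_k(t)-a_k^0|\lesssim\rho_k+\beta/\sqrt N$. Hence
\begin{equation}\label{eq:a}
|a_k|\lesssim\beta+\rho_k,\qquad |a_k^2-\beta^2|\lesssim\beta^2/\sqrt N+\beta\rho_k+\rho_k^2 .
\end{equation}
The quantity $L_t=\|\bu_t\|+\chi(\ze_t)$ bounds both $\Lip(g_{\be_t})$ and $\max_k\|(J_t\be_t)_k\|$, and $\int L_t\lesssim(W+V)/\sqrt N\le U+V$. Therefore
\begin{equation}\label{eq:D}
D\lesssim\beta\int\|J_t\be_t\|+W\int L_t\lesssim(W+V)(U+V).
\end{equation}

\paragraph{Step 4: an identity for the gap.}
Fix $t$ and $\bx\in\SU^{d-1}$, and let $\bm\phi=\sigma(B_0\bx)$. For $s\le t$ define
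\[
\bw_s=M^{-1}\big(I-e^{-M(t-s)}\big)\Phi_0^T\bm\phi,\qquad \psi_s(\bb)=\sigma(\bb^T\bx)-g_{\bw_s}(\bb).
\]
Then $\bw_t=0$ and $\dot\bw_s=-\Phi_0^T(\bm\phi-\Phi_0\bw_s)$. Also $\|\Phi_0\bw_s\|\le\|\bm\phi\|\lesssim R\sqrt N$, so $\|\bw_s\|\lesssim R$.

The gradient of $\psi_s$ at $\bb_k(\tau)$ is $\Psi_k^\tau=\Xi_k^\tau-(J_\tau\bw_s)_k$, where $\Xi_k^\tau=\mathbf 1\{\bb_k(\tau)^T\bx>0\}\bx$. We drop the superscript when $\tau=s$. By \eqref{eq:robust} and $\Lambda\ge d$, for all $\tau$,
\begin{equation}\label{eq:psi}
\sum_k\psi_s(\bb_k^0)^2\lesssim R^2N,\qquad \Lip(\psi_s)+\max_k\|\Psi_k^\tau\|\lesssim R,\qquad \|\Psi^\tau\|\lesssim R\sqrt{\Lambda N}.
\end{equation}

We have $-\dot\bw_s^T\be_s=\sum_kg_{\be_s}(\bb_k^0)\psi_s(\bb_k^0)$. So the chain rule gives
\[
\frac d{ds}\big[f_s(\bx)-\bw_s^T\be_s\big]=-\sum_k\Big[g_{\be_s}(\bb_k)\psi_s(\bb_k)-g_{\be_s}(\bb_k^0)\psi_s(\bb_k^0)+a_k^2\Psi_k^T(J_s\be_s)_k\Big].
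\]
For the random feature model the same computation gives zero. The two models coincide at $s=0$, and $\bw_t=0$. Hence
\[
f_t(\bx)-\tilde f_t(\bx)=-\int_0^t(I_1+I_2+I_3)\,ds,
\]
where
\begin{gather*}
I_1=\sum_k\big(g_{\be_s}(\bb_k)-g_{\be_s}(\bb_k^0)\big)\psi_s(\bb_k^0),\qquad
I_2=\sum_kg_{\be_s}(\bb_k)\big(\psi_s(\bb_k)-\psi_s(\bb_k^0)\big),\\
I_3=\sum_ka_k^2\,\Psi_k^T(J_s\be_s)_k .
\end{gather*}

\paragraph{Step 5: the terms $I_1$ and $I_2$.}
By Cauchy--Schwarz, $|I_1|\lesssim L_sDR\sqrt N$. For $I_2$, note that
\[
\sum_k|\psi_s(\bb_k(s))-\psi_s(\bb_k^0)|\le\int_0^s\|\Psi^\tau\|\,\|\dot B_\tau\|_F\,d\tau\lesssim R\sqrt{\Lambda N}\,D .
\]
Use this for the part $\ze_s$ of $\be_s$, and Cauchy--Schwarz for the part $\bu_s$:
\[
|I_2|\lesssim RD\big(\sqrt{\Lambda N}\,\|g_{\ze_s}\|_\infty+\|\Phi_s\bu_s\|\big).
\]
By \eqref{eq:D} and $(W+V)^2\lesssim YU+V$,
\[
\int(|I_1|+|I_2|)\lesssim RD(W+V)\lesssim RY(U+V)^2 .
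\]

\paragraph{Step 6: the term $I_3$.}
Write
\[
I_3=\sum_ka_k^2\Psi_k^T(J_s\bu_s)_k+\sum_k(a_k^2-\beta^2)\Psi_k^T(J_s\ze_s)_k+\beta^2\langle\Psi,J_s\ze_s\rangle .
\]
By \eqref{eq:u}, \eqref{eq:a} and \eqref{eq:psi}, the integral of the absolute value of the first sum is at most a multiple of
\[
\beta^2\cdot R\sqrt{\Lambda N}\cdot\sqrt\Lambda\,W+W^2RU=RY(V^2+U^2).
\]
For the second sum, \eqref{eq:zeta} gives the bound
\[
\frac{\beta^2}{\sqrt N}R\sqrt{\Lambda N}\,\Gamma+\big(\beta WR\sqrt{\Lambda N}+W^2R\big)\frac V{\sqrt N}\lesssim RY(V^2+UV).
\]

It remains to show that $\int|\langle\Psi,J_s\ze_s\rangle|\lesssim R\Lambda Y$. We expand
\[
\langle\Psi,J_s\ze_s\rangle=\langle\Psi,(J_s-J_0)\ze_s\rangle-\langle(J_s-J_0)\bw_s,J_0\ze_s\rangle+\langle\Xi,J_0\ze_s\rangle-\bw_s^TM_b\ze_s .
\]
By \eqref{eq:chiflip}, the first term is $O(R\sqrt{\Lambda N}\sqrt F\chi(\ze_s))$. So is the second, because
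\[
\sum_k\|((J_s-J_0)\bw_s)_k\|\le F\|\bw_s\|\lesssim R\sqrt{\Lambda N}\sqrt F .
\]
By \eqref{eq:zeta}, both have integral $O(R\Lambda Y)$. The third term is at most $\sqrt m\|J_0\ze_s\|$ in absolute value. Its integral is $O(\beta\sqrt N/\lambda)$, and $1/\lambda\le R\Lambda$. The fourth is at most $\|\Phi_0\bw_s\|\,\|M^{-1/2}M_b\ze_s\|$ in absolute value, with integral $O(R\sqrt N\beta\Lambda)$ by Lemma~\ref{lem:zeta}. Since $\beta\sqrt N\le Y$, this proves \eqref{eq:goal}. \qed

\section{Analysis of the worst case}
We now show that Theorem~\ref{thm:main} is sharp in $m$, $\beta$ and $\lambda$. This remains true if the two models are compared only at the end of training, and only on average over the test point.

\subsection{A matching lower bound}
\begin{theorem}\label{thm:lower}
There is an absolute constant $\lambda_0>0$ with the following property. For every $\lambda\in(0,\lambda_0]$ there is a training set with $n=d=3$ and $\lambda_{\min}(\Ka)=\lambda$ such that, for every $m\ge C/\lambda$ and $0\le\beta\le\sqrt\lambda$, with probability at least $1/20$,
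\[
\Gap\ \ge\ \int|f_\infty-\tilde f_\infty|\,d\pi_0\ \gtrsim\ \cE(\lambda).
\]
\end{theorem}

The three inputs are at mutual distance of order $\Delta$, and the middle one lies about $\Delta^{3/2}$ off the great circle through the other two. The second difference of the labels is then fitted in comparable parts by the neurons in a thin slab and by all the others. Only the slab neurons feel the nonlinearity. They change the share left to the other neurons, and this is visible on the whole sphere.

\subsubsection*{Proof of Theorem~\ref{thm:lower}}
\paragraph{Step 1: the training set.}
Let $\Delta$ be small and $\gamma=\Delta^{3/2}$. The inputs are the normalizations of
\[
\bar\bx_0=(1,0,\gamma),\qquad \bar\bx_\pm=(1,\pm\Delta,0),
\]
with labels $y_0=1$ and $y_\pm=0$. A basis of the space $\{g_{\bv}\}$ is $\vp=(\varphi_1,\varphi_2,\varphi_3)^T$, where
\[
\varphi_1=\sigma(\bb^T\bar\bx_0),\quad
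\varphi_2=\frac{\sigma(\bb^T\bar\bx_+)-\sigma(\bb^T\bar\bx_-)}{2\Delta},\quad
\varphi_3=\frac{\sigma(\bb^T\bar\bx_+)+\sigma(\bb^T\bar\bx_-)-2\sigma(\bb^T\bar\bx_0)}{\gamma}.
\]
The gradients of $\varphi_1,\varphi_2$ are $O(1/\Delta)$ and that of $\varphi_3$ is $O(1/\gamma)$, for any values in $[0,1]$ of $\sigma'(0)$. For $\bb=(\xi_1,\xi_2,\xi_3)$ with $\|\bb\|\le2$, we have $\varphi_1,\varphi_2=O(1)$ and
\begin{gather}
\varphi_3(\bb)=\gamma^{-1}\sigma(\Delta|\xi_2|-|\xi_1|)+O(1)=O(\Delta^{-1/2}),\label{eq:tent}\\
\vp(\bb)=\mathbf 1\{\xi_1>0\}\,(\xi_1+\gamma\xi_3,\ \xi_2,\ -2\xi_3)^T\qquad\text{if }|\xi_1|>2\Delta .\label{eq:bulk}
\end{gather}
Under $\pi_0$, the coordinate $\xi_1$ is uniform on $[-1,1]$. Hence $\EE\vp\vp^T\asymp I$, and $\EE\bb\vp^T\to\mathrm{diag}(\frac16,\frac16,-\frac13)$ as $\Delta\to0$.

If $g_{\bv}=\bz^T\vp$, then $\|\bv\|\lesssim\|\bz\|/\gamma$, and this order is attained at $\bz=(0,0,1)^T$. So $\lambda\asymp\gamma^2=\Delta^3$. By continuity in $\Delta$, every small value of $\lambda$ occurs.

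With the notation \eqref{eq:scales}, put
\[
\epsilon=U+V,\qquad Z=U\gamma,\qquad T=mZ\epsilon^2,\qquad \omega=U+\sqrt\Delta .
\]
Then $V\asymp\beta/\Delta$, $Z\asymp\frac1{m\gamma}+\frac\beta{\sqrt m}$ and $T\asymp RY(U+V)^2\gtrsim\cE(\lambda)$. Taking $\lambda_0$ small and $C$ large makes $\epsilon$ and $\omega$ as small as we wish.

\paragraph{Step 2: the initialization.}
Let $\tau_k=\varphi_3(\bb_k^0)$ and $\bp_k=\nabla\varphi_3(\bb_k^0)$, and set
\[
\Sigma=\sum_k\vp(\bb_k^0)\vp(\bb_k^0)^T,\qquad \Omega=\frac1m\sum_k\bb_k^0\,\vp(\bb_k^0)^T .
\]
Let $\cN$ be the set of neurons with $|\xi_1|\le3\Delta$ at time zero. Let $\cN_0\subset\cN$ consist of those with $|\xi_1|\le\Delta/4$ and $|\xi_2|\ge1/2$. Call $k$ \emph{regular} if $|\bx_i^T\bb_k^0|>U\Delta$ for all three inputs.

With probability at least $0.96$, the events used for Theorem~\ref{thm:main} with $\delta=0.01$ hold, together with the following:
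\begin{enumerate}
\item[(i)] $\Sigma\asymp mI$ and $\|\Omega^{-1}\|\le10$;
\item[(ii)] $|\cN|\lesssim m\Delta$, $|\cN_0|\gtrsim m\Delta$, and only $O(Um\Delta)$ neurons are not regular;
\item[(iii)] $\big|\sum_{k\in\cN}\|\bp_k\|^2\tau_ka_k^0\big|\lesssim\sqrt m\,\beta\gamma^{-2}$;
\item[(iv)] $\int_0^\infty\|\Phi_0\ze_t\|\,dt\lesssim\beta$.
\end{enumerate}
The claim about $\Sigma$ follows from \eqref{eq:gram}. The others follow from the Markov and Chebyshev inequalities, since $m\Delta\gtrsim\Delta^{-2}$ is large. For (iv), the integral is at most $\sum_{j\le3}|\bm o_j^T\ba_0|$, where the $\bm o_j$ are the left singular vectors of $\Phi_0$. So its mean is at most $3\beta$.

Both models converge to interpolants, and $\tilde a_k(\infty)=a_k^0+\tilde A^T\vp(\bb_k^0)$ for some $\tilde A\in\RR^3$. Interpolation means that
\begin{equation}\label{eq:interp}
\sum_ka_k(\infty)\vp(\bb_k(\infty))=\sum_k\tilde a_k(\infty)\vp(\bb_k^0)=\bm\eta:=\|\bar\bx_0\|\,(1,0,-2/\gamma)^T .
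\end{equation}
Hence
\[
-\tilde A_3=-(\Sigma^{-1}\bm\eta)_3+\sum_ka_k^0\big(\Sigma^{-1}\vp(\bb_k^0)\big)_3 .
\]
The first term is positive and of order $1/(m\gamma)$. Given $B_0$, the second is a Rademacher sum with variance $\beta^2(\Sigma^{-1})_{33}\asymp\beta^2/m$. By symmetry and the Paley--Zygmund inequality, it is at least half its standard deviation with probability at least $3/32$. So with probability at least $3/32-0.04>1/20$, all the above properties hold and $|\tilde A_3|\gtrsim Z$. We work on this event.

\paragraph{Step 3: bounds for single neurons.}
Write $-g_{\be_t}=\bz(t)^T\vp$ and $A(t)=\int_0^t\bz$. The dynamics is
\[
\dot a_k=\bz^T\vp(\bb_k),\qquad \dot\bb_k=a_k\sum_jz_j\nabla\varphi_j(\bb_k).
\]
By (i), (iv) and \eqref{eq:u}, $\int\|\bz\|\asymp m^{-1/2}\int\|\Phi_0\be_t\|\lesssim W/\sqrt m\asymp Z$. Define
\[
\ell_k(t)=a_k^0+A(t)^T\vp(\bb_k^0),\qquad \alpha_k=\sup_t|a_k|,\qquad r_k=\sup_t\|\bb_k-\bb_k^0\|.
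\]
Integrating the dynamics gives $r_k\lesssim U\alpha_k$, $|a_k-\ell_k|\lesssim Ur_k$ and $|\ell_k|\lesssim\beta+U\Delta$. Since $U$ is small,
\begin{equation}\label{eq:neuron}
\alpha_k\lesssim\epsilon\Delta,\qquad r_k\lesssim U\epsilon\Delta,\qquad |a_k-\ell_k|\lesssim U^2\epsilon\Delta .
\end{equation}
In particular $r_k<U\Delta$. So regular neurons keep their activation patterns, and neurons outside $\cN$ stay in the region of \eqref{eq:bulk}. All gradients are $O(1)$ there, so for $k\notin\cN$ we have $r_k\lesssim Z\epsilon\Delta$ and $|a_k-\ell_k|\lesssim Zr_k$.

For a function $\psi$, define at $t=\infty$
\[
H_k(\psi)=a_k\psi(\bb_k)-\ell_k\psi(\bb_k^0)=a_k\big(\psi(\bb_k)-\psi(\bb_k^0)\big)+(a_k-\ell_k)\psi(\bb_k^0),
\]
and let $H=\sum_kH_k$. Let $\psi$ be one of the $\varphi_j$ or one of the coordinates $\xi_j$. For $k\notin\cN$ we get $|H_k(\psi)|\lesssim Z\epsilon^2\Delta^2=\Delta^2T/m$. For $k\in\cN$, \eqref{eq:neuron} gives $|H_k(\varphi_3)|\lesssim U\epsilon^2\sqrt\Delta=T/(m\Delta)$. For the other choices of $\psi$ this last bound gains a factor $\sqrt\Delta$. Therefore
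\begin{equation}\label{eq:H}
|H(\varphi_3)|\lesssim T,\qquad |H(\psi)|\lesssim\sqrt\Delta\,T\quad\text{for }\psi\in\{\varphi_1,\varphi_2,\xi_1,\xi_2,\xi_3\}.
\end{equation}
Write $A=A(\infty)$. By \eqref{eq:interp},
\begin{equation}\label{eq:AA}
\Sigma(\tilde A-A)=H(\vp).
\end{equation}
So $\|A-\tilde A\|\lesssim Z\epsilon^2$, and hence $|A_3|\asymp Z$.

\paragraph{Step 4: the leading term.}
Let $k\in\cN$ be regular. Then
\[
\dot\bb_k=a_k\big(z_3\bp_k+O(\|\bz\|/\Delta)\big),\qquad a_k(t)=a_k^0+\tau_kA_3(t)+O(\omega\epsilon\Delta).
\]
Integrate the first equation using $z_3=\dot A_3$. Then insert the result in $\frac d{dt}(a_k-\ell_k)=\bz^T(\vp(\bb_k)-\vp(\bb_k^0))$ and integrate again. This gives
\begin{align*}
\bb_k(t)-\bb_k^0&=\bp_k\big(a_k^0A_3(t)+\tfrac12\tau_kA_3(t)^2\big)+O(\omega U\epsilon\Delta),\\
a_k(t)-\ell_k(t)&=\|\bp_k\|^2\big(\tfrac12a_k^0A_3(t)^2+\tfrac16\tau_kA_3(t)^3\big)+O(\omega U^2\epsilon\Delta).
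\end{align*}
Since $\varphi_3(\bb_k)-\tau_k=\bp_k^T(\bb_k-\bb_k^0)$, we obtain
\[
H_k(\varphi_3)=A_3\|\bp_k\|^2\Big(\beta^2+2a_k^0\tau_kA_3+\tfrac23\tau_k^2A_3^2\Big)+O\Big(\frac{\omega T}{m\Delta}\Big).
\]

For every $k\in\cN$, both $H_k(\varphi_3)$ and this leading expression are $O(T/(m\Delta))$. By (ii), using the expression for the irregular neurons as well costs $O(UT)$. By (iii), the terms linear in $a_k^0$ sum to $O(\sqrt m\,\beta U^2)=O(T/\sqrt{m\Delta})=O(\Delta T)$. Hence
\[
H(\varphi_3)=A_3\sum_{k\in\cN}\|\bp_k\|^2\big(\beta^2+\tfrac23\tau_k^2A_3^2\big)+O(\omega T).
\]
Every summand is nonnegative. For $k\in\cN_0$, exactly one of $\bar\bx_\pm$ is active, so the first coordinate of $\bp_k$ is $\pm1/\gamma$. Also $\tau_k\gtrsim\Delta^{-1/2}$ by \eqref{eq:tent}. The sum is therefore at least a multiple of $m\Delta\gamma^{-2}(\beta^2+Z^2/\Delta)\asymp m\epsilon^2$. As $\omega$ is small, $|H(\varphi_3)|\gtrsim T$.

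\paragraph{Step 5: the predictions.}
On $\SU^2$ we have $\int\sigma(\bb^T\bx)\bx\,d\pi_0(\bx)=\bb/6$. By \eqref{eq:AA},
\[
6\int(f_\infty-\tilde f_\infty)(\bx)\,\bx\,d\pi_0(\bx)=\sum_k\big(a_k\bb_k-\tilde a_k\bb_k^0\big)=\big(H(\xi_j)\big)_{j\le3}-m\Omega\Sigma^{-1}H(\vp).
\]
The first vector is $O(\sqrt\Delta\,T)$ by \eqref{eq:H}. By (i) and Step 4, the second has norm at least a multiple of $T$. Since $T\gtrsim\cE(\lambda)$, the theorem follows. \qed

\subsection{The boundary of the random feature regime}
\begin{corollary}\label{cor:phase}
Let $m\to\infty$, $\beta=\beta_m\to0$ and $\lambda=\lambda_m\in(0,\lambda_0]$. Then $\Gap\to0$ in probability, uniformly over all $n$, $d$ and all training sets with $\lambda_{\min}(\Ka)\ge\lambda$, if and only if
\[
m\lambda^{5/4}\to\infty,\qquad \beta=o(\lambda^{7/12}),\qquad \beta=o(\lambda^{2/9}m^{-1/6}).
\]
\end{corollary}
\begin{proof}
The three conditions say that $\cE(\lambda)\to0$. The function $\cE$ is continuous and decreasing. If $\cE(\lambda')\le1$, then $\beta\le\sqrt{\lambda'}$ and $m\lambda'\ge m^{1/5}$. A training set with smallest eigenvalue $\lambda'$ then has $nd\le m$. So for fixed $\delta$ and large $m$, it satisfies the conditions on $m$ and $\beta$ in both theorems. Sufficiency now follows from Theorem~\ref{thm:main}.

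Conversely, suppose that $\cE(\lambda)\ge\eta$ along a subsequence, with $0<\eta<1$. Let $\lambda'$ be the largest number in $[\lambda,\lambda_0]$ with $\cE(\lambda')\ge\eta$. Either $\lambda'=\lambda_0$ or $\cE(\lambda')=\eta$. In both cases Theorem~\ref{thm:lower} applies to $\lambda'$ for large $m$. It gives $\Gap\gtrsim\eta$ with probability at least $1/20$.
\end{proof}

\begin{remark}
For fixed $\lambda$, this shows that the sufficient condition $\beta=o(m^{-1/6})$ of \cite{EMW} is also necessary. For $\beta\le m^{-1/2}$, the first condition implies the other two, so the threshold is exactly $m\asymp\lambda^{-5/4}$.
\end{remark}

\section{Conclusion}
For $\beta\le\sqrt\lambda$, a width of order $\lambda^{-1}$, up to logarithms, is sufficient for fitting arbitrary labels and is necessary in the worst case. From that width on, the worst-case distance to the random feature model is $\cE(\lambda)$ up to constants. Any upper or lower bound on the $L^2$ test error of the random feature model therefore carries over to the network with this additive error.

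Two limitations remain. First, sharpness is in the worst case over training sets, and the distance is measured in absolute terms, as in \cite{EMW}. Random inputs or smooth labels may allow smaller widths. Second, for $\beta>\sqrt\lambda$ we give no bound on the distance; there \eqref{eq:old} exceeds $\lambda^{-1/2}$. Theorem~\ref{thm:opt} still gives convergence in that range, but we do not know whether width $\lambda^{-1}$, up to logarithms, suffices for every $\beta$.

\appendix
\section{Proof of Lemma~\ref{lem:init}}
We use two standard inequalities.
\begin{itemize}
\item \emph{Matrix Chernoff} \cite{Tropp}. Let $X_1,\dots,X_m$ be independent positive semidefinite $q\times q$ matrices with mean $I$ and norm at most $L$. Then $0.9\,mI\preceq\sum_kX_k\preceq2mI$ with probability at least $1-2qe^{-m/(200L)}$.
\item \emph{Kahane--Khintchine} \cite[Chapter 4]{LT}. For a seminorm $Q$ on $\RR^m$ and $p\ge1$, we have $(\EE Q(\eps)^p)^{1/p}\lesssim\sqrt p\,\EE Q(\eps)$. In particular $Q(\eps)\lesssim c(\delta)\EE Q(\eps)$ with probability at least $1-\delta/12$.
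\end{itemize}
Each neuron contributes a positive semidefinite matrix of trace at most one to $M$ and to $M_b$. After conjugation by $(\Ka)^{-1/2}$ or $(\Kb)^{-1/2}$, the first inequality applies with $L=1/\lambda$. It also applies to the matrices $d\,\bb_k^0(\bb_k^0)^T$, with $L=d\le1/\lambda$. This proves \eqref{eq:gram} with probability at least $1-\delta/4$.

Given such a $B_0$, we have $\|\be_0\|\le1+\|\Phi_0^T\ba_0\|$ and $\EE\|\Phi_0^T\ba_0\|^2=\beta^2\tr M\le\beta^2m/d$. The second inequality finishes the proof. \qed

\section{Proof of Lemma~\ref{lem:bern}}
Each matrix $((\bx_i^T\bx_j)^l)_{ij}$ is positive semidefinite with trace $n$. Splitting \eqref{eq:series} at a real number $p>0$ gives
\[
\Kb\preceq dp\,\Ka+Q_p,\qquad Q_p\succeq0,\qquad \tr Q_p=\sum_{l>p}l\mu_l\lesssim p^{-1/2}.
\]
By \eqref{eq:gram}, $M_b\preceq3dp\,M+2mQ_p$. Thus $\Pi S\Pi$ is dominated by $3dp\,I$ plus a positive semidefinite matrix of trace $O(m/(\nu\sqrt p))$. Its $j$th largest eigenvalue is therefore $O(dp+m/(j\nu\sqrt p))$. Choosing $p=(m/(dj\nu))^{2/3}$ makes this $O(\Lambda(N/(j\nu))^{2/3})$. Since $\sum_jj^{-4/3}<\infty$,
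\[
\|\Pi S\Pi\|_F\lesssim\Lambda(N/\nu)^{2/3}.
\]
The case $\Pi=I$, $\nu=0.9N$ gives $\|S\|_F\lesssim\Lambda$. Finally,
\[
\|S\Pi\|_F^2=\tr\big(S\cdot S^{1/2}\Pi S^{1/2}\big)\le\|S\|_F\,\|S^{1/2}\Pi S^{1/2}\|_F=\|S\|_F\,\|\Pi S\Pi\|_F ,
\]
which gives the last claim. \qed

\section{Proof of Lemma~\ref{lem:zeta}}
Each of the four integrals is a seminorm of $\eps$. By the Kahane--Khintchine inequality it suffices to bound their expectations. Write $\ze_t=\mathsf T_t\eps$ with $\mathsf T_t=\beta e^{-Mt}\Phi_0^T$. Then
\[
\|\mathsf T_t\|\le\beta\sup_{\nu\ge0.9N}\sqrt\nu\,e^{-\nu t}\lesssim\beta t^{-1/2}e^{-Nt/2},\qquad\text{so}\qquad \int_0^\infty\|\mathsf T_t\|\,dt\lesssim\frac\beta{\sqrt N}.
\]

For the first integral, replace $\eps$ by a standard Gaussian vector $G$, at the cost of a factor $\sqrt{\pi/2}$. Let $X=\frac1n\sum_i\bx_i\bx_i^T$, which has trace one. The Gaussian process $\bb\mapsto g_{\mathsf T_tG}(\bb)$ on the unit ball vanishes at $0$. Its increments have standard deviation at most $\|\mathsf T_t\|\,\|X^{1/2}(\bb-\bb')\|$. The Sudakov--Fernique inequality \cite[Chapter 3]{LT} states that a centered Gaussian process with smaller increments has smaller expected supremum. Comparing with $\bb\mapsto\|\mathsf T_t\|\,\bb^TX^{1/2}G'$, where $G'$ is standard Gaussian in $\RR^d$, gives $\EE\|g_{\ze_t}\|_\infty\lesssim\|\mathsf T_t\|$.

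For the second, $\chi(\ze_t)$ is a maximum of at most $|\cS|^2$ seminorms $\|E\mathsf T_t\eps\|$, where each matrix $E$ has $\|E\|_F=1$. Each has mean at most $\|\mathsf T_t\|$. The Kahane--Khintchine inequality with $p=h$ gives $\EE\chi(\ze_t)\lesssim\sqrt h\,\|\mathsf T_t\|$.

For the third, $\EE\|J_0\ze_t\|\le\|J_0\|_F\|\mathsf T_t\|\le\sqrt m\,\|\mathsf T_t\|$.

For the fourth, $\EE\|M^{-1/2}M_b\ze_t\|\le\|M^{-1/2}M_b\mathsf T_t\|_F=\beta\|SMe^{-Mt}\|_F$. For $l\ge0$ let $\nu_l=2^{l-1}N$, and let $\Pi_l$ be the spectral projection of $M$ onto $[\nu_l,2\nu_l)$. By Lemma~\ref{lem:bern},
\[
\int_0^\infty\|SMe^{-Mt}\|_F\,dt\le\sum_{l\ge0}\|S\Pi_l\|_F\int_0^\infty2\nu_le^{-\nu_lt}\,dt\lesssim\Lambda\sum_{l\ge0}2^{-l/3}\lesssim\Lambda .
\]
This completes the proof. \qed

\end{document}
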